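# Optimal Quantum Regret for Online Exp-concave Optimization with Noisy Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the quantum advantage in zeroth-order online exp-concave optimization when loss values are noisy. In every fixed dimension, with a constant number $k\ge4$ of queries per round and a completely adaptive adversary, the minimax regret over $T$ rounds is $\widetilde\Theta(T^{1/3})$ for quantum players and $\widetilde\Theta(T^{1/2})$ for classical players. The bounds are also tight in $k$ and in the noise level. Our algorithm needs neither smoothness nor a Lipschitz bound, and it carries a single qubit from one round to the next. Without quantum memory between rounds, the regret returns to $\sqrt T$. The $T^{1/3}$ lower bound holds for all quantum players, even those with noisy oracles for derivatives.

## 1 Introduction

This paper studies online exp-concave optimization (OXO). In each round $t\in[T]$, a player announces a point $x_t$ in a convex body $\mathcal K\subset\mathbb R^n$, and an adversary answers with a loss $f_t$. The player wants to keep the *regret* small:
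$$R(T)=\sum_{t=1}^Tf_t(x_t)-\inf_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
The losses come from the following class, which includes those of least-squares regression and portfolio selection.

**Definition 1 (Exp-concave functions).** A function $f$ on $\mathcal K$, finite in the interior, is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave.

Gradient feedback allows regret $O(n\log T)$ (Hazan et al., 2007). He et al. (2024) reached the same regret with $O(1)$ quantum evaluations per round, in order to exhibit a quantum advantage in $T$. Their classical benchmark is the $\widetilde O(T^{2/3})$ bound of Liu et al. (2018). That is an upper bound for a single query, so the comparison does not prove a separation. Their method also needs each value to precision $1/\mathrm{poly}(n,T)$.

Such precision is unavailable when the loss is an expectation that can only be sampled. In that case, large quantum advantages are known if the loss is the same in every round (Li and Zhang, 2022; Wan et al., 2023). Those algorithms use amplitude estimation, which calls one oracle many times. In OXO, each oracle is withdrawn after a few calls. To our knowledge, no regret below $\sqrt T$ was known for noisy losses that change arbitrarily.

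**Problem Setting.** A *$\sigma$-noisy evaluation oracle* for $f$ is a unitary, controlled on $x$, of the form
$$Q_f|x\rangle|0\rangle=|x\rangle\sum_{a}\sqrt{\pi_x(a)}\,|a\rangle|\mathrm{garbage}_{x,a}\rangle .$$
The distribution $\pi_x$ has mean $f(x)$ and is supported in $[f(x)-\sigma,f(x)+\sigma]$. A reversible implementation of a Monte Carlo evaluation has this form.

A quantum query is one call to $Q_f$ or $Q_f^\dagger$, possibly controlled. A classical query returns one sample from $\pi_x$. As is customary, we ignore the rounding of real numbers.

After announcing $x_t$, the player may make $k$ queries to $Q_{f_t}$. As in He et al. (2024), the adversary is *completely adaptive*: it selects $f_t$ and its oracle from $x_1,\dots,x_t$ and private coins. It has no access to the player's registers. We assume $\sigma\le1/\alpha$; upper bounds for larger $\sigma$ follow by decreasing $\alpha$.

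**Contribution.** The notation $\widetilde\Theta$ hides factors polynomial in $n$ and $\log(kT)$.

- For every $k\ge4$, the quantum minimax regret is
$$\widetilde\Theta\left(\frac1\alpha+\Big(\frac{\sigma^2T}{\alpha k^2}\Big)^{1/3}\right)$$
(Theorems 1 and 2). In particular, the logarithmic regret of exact oracles cannot be recovered under constant noise.
- The classical minimax regret is $\widetilde\Theta(1/\alpha+\sigma\sqrt{T/k})$, so the quantum advantage in $T$ is unconditional. We also find the optimal trade-off between regret and the lifetime of quantum memory (Theorem 3).
- With a noisy first-order oracle, an efficient online Newton method attains the exponent $1/3$. For quadratic losses fixed in advance, the same method has logarithmic regret (Theorem 4). Our hard losses are quadratic, so the adversary's adaptivity alone changes the quantum regret exponentially.

*Table 1. Regret for fixed $n$ and $\alpha$.*

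| Paper | Feedback in each round | Regret |
|---|---|---|
| He et al. (2024) | $O(1)$ exact quantum queries | $O(\log T)$ |
| Li and Zhang (2022) | one noisy quantum query, fixed loss | $O(\log^2T)$ |
| This work | $k$ noisy classical queries | $\widetilde\Theta(1+\sigma\sqrt{T/k})$ |
| This work | $k$ noisy quantum queries, no quantum memory | $\widetilde\Theta(1+\sigma\sqrt T/k)$ |
| This work | $k$ noisy quantum queries | $\widetilde\Theta(1+(\sigma/k)^{2/3}T^{1/3})$ |

Section 2 fixes notation. Section 3 describes the algorithm, and Section 4 bounds its regret. Section 5 contains the lower bounds, Section 6 the Newton method, and Section 7 open problems. Related works are in Appendix A and proofs in Appendix B.

## 2 Preliminaries

### 2.1 Notations

The Pauli matrices are $\mathsf X,\mathsf Y,\mathsf Z$. Measuring $\mathsf X$ or $\mathsf Y$ on $(|0\rangle+e^{i\omega}|1\rangle)/\sqrt2$ gives a sign with mean $\cos\omega$ or $\sin\omega$, respectively. The state with $\omega=0$ is $|+\rangle$. Vector norms are Euclidean, and $\|x\|_A^2=x^{\mathrm T}Ax$.

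Multiplying the losses and $\sigma$ by $\alpha$ reduces everything to $\alpha=1$ and $\sigma\le1$. All lemmas and proofs use this normalization and assume $T\ge3$.

### 2.2 Basic Concepts and Frameworks

The player will run exponential weights on a finite grid. Exp-concavity alone controls the discretization error, the range of the losses and their variance.

**Lemma 1.** *Let $B=\ln(4(n+1)T)$. There is a set $\mathcal Y\subset\operatorname{int}\mathcal K$ which, in suitable affine coordinates, consists of integer vectors with entries bounded by $4n^{3/2}T$, such that the following hold for every $1$-exp-concave $f$.*

*(a) Each $x\in\mathcal K$ has a point $y\in\mathcal Y$, independent of $f$, with $f(y)\le f(x)+1/T$.*

*(b) $f(z)-f(x)\le B$ for all $z\in\operatorname{conv}\mathcal Y$ and $x\in\mathcal K$.*

*(c) If $z$ is a random point of $\operatorname{conv}\mathcal Y$ with mean $\bar x$, then*
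$$\mathbb E\big[(f(z)-f(\bar x))^2\big]\le(B+2)\,\mathbb E\big[f(z)-f(\bar x)\big].$$

## 3 Quantum Blocked Exponential Weights Method

The player holds one decision $x$ for a block of $L$ rounds, where $L$ is a power of two. It also picks a test point $z$ and estimates $\sum_t\mu_t$ over the block, where $\mu_t=f_t(z)-f_t(x)$. With classical samples, the noise would add $L\sigma^2/k$ to the variance. Algorithm 1 replaces this by about $\sigma^2/k^2$.

Assume $\sigma>0$, since otherwise $\mu_t$ can be read directly. Let $D_t$ be the difference of a sample at $z$ and a sample at $x$, and let $C_t$ be $D_t$ clipped to $[-4\sigma,4\sigma]$. Let $V_t$ be the unitary that prepares both samples in a work register and rotates a flag qubit in that register to have conditional $\mathsf Z$-expectation $C_t/(4\sigma)$.

A **step** acts on one memory qubit and a fresh work register $|0\rangle$, using four queries:

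1. Apply $V_t^\dagger\exp(-\tfrac{i\pi}{4}\mathsf Z_{\rm memory}\mathsf Z_{\rm flag})V_t$.
2. Measure the work register. If the outcome is not $0$, apply $\mathsf Z$ to the memory qubit.

Let $k'$ be the largest power of two with $4k'\le k$. Each round has room for $k'$ steps, so a block has $k'L=2^h$ steps. To *run* an interval of steps means to perform them on a memory qubit that starts in $|+\rangle$.

> **Algorithm 1: Quantum Block Estimator**
>
> **Input:** points $x,z$ and block length $L$. **Output:** $\widehat M$.
>
> Choose one of the following $2h+2$ modes uniformly at random.
>
> - *Root mode.* Run all $2^h$ steps and measure $\mathsf Y$, with outcome $Y$. Set $M=4\sigma Y/k'$.
> - *Mode $(r,e)$*, for $0\le r<h$ and $e\in\{\text{left},\text{right}\}$. Split the steps into dyadic intervals of length $2^r$ and run each one. In each pair of siblings, measure $\mathsf Y$ on sibling $e$ and $\mathsf X$ on the other, with outcomes $Y$ and $X$. Set $M=\frac{4\sigma}{k'}\sum_{\rm pairs}Y(1-X)$.
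> - *Tail mode.* Sample $D_t$ classically in every round. Set $M=\sum_t(D_t-C_t)$.
>
> Return $\widehat M=(2h+2)M$.

The algorithm makes at most $k$ queries per round, and only the memory qubit survives between rounds. The root mode sees the sine of an accumulated phase. The modes $(r,e)$ cancel the nonlinearity of the sine exactly, and the tail mode cancels the clipping.

**Lemma 2.** *Let $L\le T$ and $\Lambda=1024(2\log_2(kT)+2)^2$. For every fixed sequence of oracles,*
$$\mathbb E\widehat M=\sum_t\mu_t,\qquad \mathbb E\widehat M^2\le\Lambda\Big(\frac{\sigma^2}{k^2}+L\sum_t\mu_t^2\Big),\qquad|\widehat M|\le\Lambda L\max\{4\sigma,\max_t|\mu_t|\}.$$

The term $L\sum_t\mu_t^2$ will be paid for by the curvature of the losses. For this we need a test point from which the loss of every grid point can be underestimated, with a variance bounded by the curvature that the test point detects.

**Lemma 3.** *There is $\Gamma=O(n^6\log^2(nT))$ with the following property. Let $p$ be a distribution with full support on $\mathcal Y$ and mean $\bar x$. Then there is a random pair $(z,\kappa)$, with $z\in\operatorname{conv}\mathcal Y$ and $\kappa:\mathcal Y\to\mathbb R$, such that for every $1$-exp-concave $f$, writing $\bar f=f-f(\bar x)$:*

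*(a) $\mathbb E[\kappa(y)\bar f(z)]\le\bar f(y)$ for every $y\in\mathcal Y$;*

*(b) $\mathbb E_{y\sim p}\mathbb E[\kappa(y)^2\bar f(z)^2]\le\Gamma\,\mathbb E_{y\sim p}\mathbb E[\kappa(y)\bar f(z)]$;*

*(c) $\mathbb E_{y\sim p}\mathbb E[\kappa(y)^2]\le\Gamma$ and $|\kappa|\le\Gamma/(B+2)$.*

> **Algorithm 2: Quantum Blocked Exponential Weights**
>
> **Input:** block length $L$ and step size $\eta$. **Output:** $x_1,\dots,x_T$.
>
> Let $p_1$ be uniform on $\mathcal Y$. For $b=1,\dots,\lceil T/L\rceil$:
>
> 1. Play the mean $\bar x_b$ of $p_b$ in every round of block $b$.
> 2. At the start of the block, draw $(z,\kappa)$ for $p_b$ as in Lemma 3.
> 3. During the block, run Algorithm 1 on $\bar x_b,z$ to obtain $\widehat M$.
> 4. Set $p_{b+1}(y)\propto p_b(y)/(1+\eta\kappa(y)\widehat M)$.

## 4 Parameters Selection and Regret Analysis

Up to factors polynomial in $n$ and $\log(kT)$, holding the decision for $L$ rounds costs regret $L$. The noise of $T/L$ blocks costs $(\sigma/k)\sqrt{T/L}$. Balancing the two gives the exponent $1/3$.

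For a failure probability $\delta$, put
$$E=\ln\frac{2|\mathcal Y|}{\delta},\qquad P=\Gamma\Lambda E=O\big(n^7\log^5(nkT/\delta)\big),\qquad v=\frac\sigma k .$$
Let $L$ be the largest power of two not exceeding $\max\{1,(v^2T/P)^{1/3}\}$. With $m=\lceil T/L\rceil$, set
$$\eta=\min\left\{\frac1{2\Gamma\Lambda L},\ \sqrt{\frac{E}{\Gamma\Lambda v^2m}}\right\}.\tag{1}$$

**Theorem 1.** *Let $k\ge4$. For every convex body and every completely adaptive adversary with $\alpha$-exp-concave losses, Algorithm 2, run on the losses $\alpha f_t$, satisfies*
$$R(T)=O\left(\frac P\alpha+\Big(\frac{P^2\sigma^2T}{\alpha k^2}\Big)^{1/3}\right)$$
*with probability at least $1-\delta$. With $\delta=1/T$, the bound also holds in expectation.*

The proof is in Appendix B.4. The bound involves no diameter, Lipschitz constant or smoothness constant. The classical computation in Algorithm 2 is exponential in $n$.

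## 5 Lower Bounds

Two losses suffice for all the polynomial lower bounds. Fix an affine map $s$ from $\mathcal K$ onto $[-1,1]$ and an angle $0<\varphi\le1/4$. Put $\gamma=\frac\sigma2\sin\varphi$, so that $\sigma\varphi/3\le\gamma\le\sigma\varphi/2\le1/8$, and let
$$f^\pm(x)=\pm\gamma s(x)+2\gamma^2s(x)^2 .$$
These losses are $1$-exp-concave because $(\gamma+4\gamma^2)^2\le4\gamma^2$ for $\gamma\le1/4$.

The oracle $Q^\pm$ first rotates a qubit by the angle $\pi/4\mp\varphi/2$. This qubit then encodes a sign $\chi$ with mean $\pm\sin\varphi$. The oracle adds $\frac\sigma2\chi s(x)+2\gamma^2s(x)^2$ to the value register. We give $\chi$ to the player, so one query reveals the entire sampled function and all of its derivatives.

If the adversary uses signs $\varepsilon_t$, and $s_t=s(x_t)$, then comparing with $s(x)=\pm1$ gives
$$R(T)\ge\gamma\Big(\sum_t\varepsilon_ts_t+\Big|\sum_t\varepsilon_t\Big|\Big)-2\gamma^2T.\tag{2}$$

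By Theorem 4(b) below, no distribution over sign sequences fixed in advance can prove our bound. The adversary must react to the player. For a block of $L$ rounds, define its *gain* and its *flow* by
$$G=\frac1L\sum_t\varepsilon_ts_t,\qquad F=\frac1L\sum_t\varepsilon_t .$$
If the player's decisions fluctuate, the adversary gains by answering each fluctuation. If they stay nearly constant, the adversary can create flow in either direction, and the player cannot detect it within the block.

**Lemma 4.** *Suppose $kL\varphi\le1/8$, and let $\zeta>0$. For every player and every history, there is a randomized completely adaptive strategy for the next block with*
$$\mathbb EF=0,\qquad\mathbb E[G+5\zeta F^2]\ge\zeta/16 .$$

The flows then form a martingale, whose size enters (2) through $|\sum_t\varepsilon_t|$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every convex body and every quantum player making $k\ge1$ queries per round, some completely adaptive adversary with $\alpha$-exp-concave quadratic losses forces*
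$$\mathbb ER(T)\ge c\left(\frac1\alpha+\Big(\frac{\sigma^2T}{\alpha k^2}\Big)^{1/3}\right).$$

Let $W\le T$ be a power of two. Call a player *$W$-coherent* if all its registers are measured after rounds $W,2W,\dots$. The algorithms of He et al. (2022; 2024) can be run as $1$-coherent players.

**Theorem 3.**

*(a) For $k\ge2$, the minimax expected regret of classical players is $\widetilde\Theta(1/\alpha+\sigma\sqrt{T/k})$.*

*(b) For $k\ge4$, the minimax expected regret of $W$-coherent players is*
$$\widetilde\Theta\left(\frac1\alpha+\Big(\frac{\sigma^2T}{\alpha k^2}\Big)^{1/3}+\frac\sigma k\sqrt{\frac TW}\right).$$

*The lower bounds hold with absolute constants.*

For constant $\sigma$ and $\alpha$, a classical player therefore needs about $T^{1/3}$ queries per round to match four quantum queries. Taking $\sigma=0$ in (a) shows that some noise is necessary for an advantage polynomial in $T$ once $k\ge2$.

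## 6 Extensions

We now give a computationally efficient method that uses polylogarithmically many queries per round in fixed dimension. A Newton step needs only the sum of the past Hessians, so it is enough to track running sums.

**Lemma 5.** *Suppose that in round $t$ the player can coherently sample a variable in $[-1,1]$ with mean $a_t$. With $\mathrm{poly}(1/\Delta,\log(T/\delta))$ calls and gates per round, it can output an estimate of $\sum_{s\le t}a_s$ after each round $t=0,\dots,T$, with the following guarantees.*

*(a) With probability at least $1-\delta$, all errors are at most $\Delta$, even if the samplers depend on earlier outputs.*

*(b) If the samplers are fixed in advance, the law of each error is within total variation distance $\delta$ of one law that depends neither on $t$ nor on the samplers.*

Let $\mathcal K$ lie in the unit ball. Suppose that each round provides a quadratic $\ell_t$ whose nonconstant coefficients can be sampled.

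> **Algorithm 3: Quantum Online Newton Method with Accumulated Hessian**
>
> **Input:** $\lambda\ge1$.
>
> Use Lemma 5 to track every entry of $\sum_{s\le t}\nabla^2\ell_s$ and $\sum_{s\le t}\nabla\ell_s(0)$ to accuracy $1/(4n)$. Call the estimates $\widehat H_t$ (symmetric) and $\widehat b_t$. Play
> $$x_{t+1}=\arg\min_{x\in\mathcal K}\ \tfrac12x^{\mathrm T}(\lambda I+\widehat H_t)x+\widehat b_t^{\mathrm T}x .$$
> If the matrix is not positive definite, play any point.

**Theorem 4.** *Let $\alpha=1$. In both cases below, Algorithm 3 uses $\mathrm{poly}(n,\log(T/\delta))$ queries and operations per round, plus one convex quadratic minimization over $\mathcal K$.*

*(a) Suppose that the oracle coherently samples vectors of norm at most $1$ with mean $\nabla f_t(x)$. Take $\ell_t(y)=u+u^2/8$, where $u=\nabla f_t(x_t)^{\mathrm T}(y-x_t)$, and $\lambda=(nT\ln T)^{1/3}$. Against a completely adaptive adversary, with probability at least $1-\delta$,*
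$$R(T)=O\big(n\log T+(nT\log T)^{1/3}\big).$$

*(b) Suppose that the losses are quadratic, fixed in advance, and given by $1$-noisy evaluation oracles. Choose coordinates in which $\mathcal K$ also contains the centered ball of radius $1/n$. With $\ell_t=f_t$, $\lambda=1$ and a suitable $\delta=1/\mathrm{poly}(n,T)$,*
$$\mathbb ER(T)=O(n\log(nT)).$$

Theorem 2 applies to the oracle in (a), so the exponent $1/3$ is optimal there as well.

## 7 Conclusion and Discussion

With noisy evaluations, quantum queries lower the exponent of $T$ in the regret of OXO from $1/2$ to $1/3$, and no further. The improvement requires coherence across about $T^{1/3}$ rounds, and one qubit is enough. Noisy derivative oracles do not change the exponent.

Three questions remain open:

- Our upper and lower bounds differ by a polynomial in $n$.
- We do not have a polynomial-time version of Theorem 1 that uses only evaluation queries.
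- Against an oblivious adversary, we prove logarithmic regret only for quadratic losses.

## A Extended Related Works

### A.1 Online Convex Optimization

Multi-point feedback originates with Agarwal et al. (2010). With one noisy query, Bakhtiari et al. (2026) obtain regret $\widetilde O(n^{3/2}\sqrt T)$ for bounded convex losses. Noise is known to force classical regret $\sqrt T$ even under curvature (Shamir, 2013), and our classical lower bound is a standard testing argument.

Running exponential weights on kernel estimates follows Bubeck et al. (2017). Our kernel is different and is designed to satisfy Lemma 3(b). It uses optimal designs (Kiefer and Wolfowitz, 1960) in a decomposition that resembles outlier removal (Dunagan and Vempala, 2004). The shrinking in Lemma 1 is as in Blum and Kalai (1999). The optimistic weight update is related to that of Neu (2015).

Algorithm 3 is a perturbed form of Follow the Approximate Leader (Hazan et al., 2007). Its dyadic sums and padding come from private online learning (Dwork et al., 2010; Agarwal and Singh, 2017), where adaptive adversaries are also known to be harder (Asi et al., 2023).

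### A.2 Quantum Optimization

A recent preprint (arXiv:2612.36392) treats quantum bandits with drifting means by restarting a stationary algorithm. Its guarantee depends on a budget for the drift.

The closest precedent for Lemma 2 is Hu et al. (2024). They estimate a mean to accuracy $\epsilon$ from non-identical oracles whose means agree up to $O(\epsilon)$, with $O(\log(1/\epsilon))$ calls to each. Our means are arbitrary, and four calls suffice. Our step combines their uncomputation idea with the correction of a detected error, as in quantum metrology (Zhou et al., 2018). Removing bias through a random level is a classical device (Rhee and Glynn, 2015).

He et al. (2024) ask whether $O(1)$ quantum gradient queries can produce a Hessian. The nearly linear lower bounds of Childs (2026) and Augustino et al. (2026) exclude this at high accuracy. Algorithm 3 never estimates an individual Hessian to high accuracy.

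## B Proof Details

### B.1 Proof of Lemma 1

By John's theorem, choose coordinates in which $\mathcal K$ contains the centered unit ball and lies in the centered ball of radius $n$. Let $\epsilon=1/(4T)$ and
$$\mathcal Y=(\epsilon/\sqrt n)\,\mathbb Z^n\cap(1-\epsilon)\mathcal K .$$

(a) Round $(1-2\epsilon)x$ to the lattice. This gives $y=(1-2\epsilon)x+\epsilon u+\epsilon\cdot0$ with $\|u\|\le1$, so $y\in\mathcal Y$. Concavity gives $e^{-f(y)}\ge(1-2\epsilon)e^{-f(x)}$, and $-\ln(1-2\epsilon)\le1/T$.

(b) We have $-x/n\in\mathcal K$ and $0=\frac1{n+1}x+\frac n{n+1}(-x/n)$. Hence $e^{-f(0)}\ge e^{-f(x)}/(n+1)$. For $z\in(1-\epsilon)\mathcal K$, also $e^{-f(z)}\ge\epsilon e^{-f(0)}$.

(c) Put $u=f(z)-f(\bar x)\le B$. Jensen's inequality gives $\mathbb Ee^{-u}\le1$, so $\mathbb Eu\ge\mathbb E[e^{-u}-1+u]$. The integrand is at least $u^2/2$ for $u\le0$, and at least $u^2/(2+u)$ for $u\ge0$. ∎

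### B.2 Proof of Lemma 2

**One step.** Let $R=V_t^\dagger\mathsf Z_{\rm flag}V_t$ and $a=a_t=\mathbb EC_t/(4\sigma)$. Then $R^2=I$ and $R|0\rangle=a|0\rangle+\sqrt{1-a^2}\,|{\perp}\rangle$, with $|{\perp}\rangle$ orthogonal to $|0\rangle$. The step applies $(I-i\mathsf Z\otimes R)/\sqrt2$, which maps
$$|\psi\rangle|0\rangle\ \mapsto\ \frac{I-ia\mathsf Z}{\sqrt2}|\psi\rangle|0\rangle-i\sqrt{\frac{1-a^2}2}\ \mathsf Z|\psi\rangle|{\perp}\rangle .$$
With probability $(1+a^2)/2$, the relative phase of the memory qubit increases by $2\arctan a$. Otherwise the correction restores $|\psi\rangle$. The probabilities do not depend on $|\psi\rangle$. Thus the phase increments $\omega_i$ of the steps are independent, and
$$\mathbb E\sin\omega_i=a_i,\qquad|\omega_i|\le2|a_i|,$$
where $a_i$ is the value of $a$ in step $i$.

**Mean.** For an interval $I$ of steps, put
$$\omega_I=\sum_{i\in I}\omega_i,\qquad s_I=\mathbb E\sin\omega_I,\qquad c_I=\mathbb E[1-\cos\omega_I].$$
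For siblings $I,J$, independence and the addition formula give
$$s_I+s_J-s_{I\cup J}=s_Ic_J+s_Jc_I .$$
Summing over the dyadic tree yields
$$k'\sum_ta_t=s_{\rm root}+\sum_{\text{siblings }\{I,J\}}(s_Ic_J+s_Jc_I).$$
Each product $s_Ic_J$ is the mean of exactly one term $Y(1-X)$ in exactly one mode. Hence the means of $M$ in the quantum modes add up to $\sum_t\mathbb EC_t$. The tail mode adds $\sum_t\mathbb E[D_t-C_t]$. Therefore $\mathbb E\widehat M=\sum_t\mu_t$.

**Second moment.** Since $|D_t-\mu_t|\le2\sigma$, we have $|D_t-C_t|\le|\mu_t|$. If $|\mu_t|\le2\sigma$, nothing is clipped and $4\sigma a_t=\mu_t$. Otherwise $4\sigma|a_t|\le4\sigma\le2|\mu_t|$.

Put $S=\sum_t|\mu_t|$, $A_I=\sum_{i\in I}|a_i|$ and $A=A_{\rm root}$. Then $4\sigma A/k'\le2S$ and $c_I\le\min\{2A_I,2A_I^2\}$.

In a mode $(r,e)$ the pairs are independent, and $(1-X)^2=2(1-X)$. With $J$ ranging over the intervals measured in $\mathsf X$,
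$$\mathbb E\Big(\sum Y(1-X)\Big)^2\le\sum_J2c_J+\Big(\sum_Jc_J\Big)^2\le8A^2 .$$
So $\mathbb EM^2\le32S^2$ in each of these modes. In the tail mode, $M^2\le S^2$. In the root mode, $M^2\le1024\sigma^2/k^2$, because $k'\ge k/8$. Thus
$$\mathbb E\widehat M^2\le(2h+2)\big(1024\sigma^2/k^2+(64h+1)S^2\big).$$
Now use $S^2\le L\sum_t\mu_t^2$ and $h\le\log_2(kT)$. Finally, $|M|\le\max\{4\sigma L,S\}$ in every mode. ∎

### B.3 Proof of Lemma 3

Let $\rho^2=2n+2$. Call a distribution *balanced* if its support lies in the ball of radius $\rho$, in coordinates on its affine hull in which it has mean zero and identity covariance. Point masses count as balanced.

**Step 1: $p=\sum_{j=1}^Jw_jq_j$ with each $q_j$ balanced and $J\le J_0=O(n^2\log(nT))$.**

Use the integer coordinates of Lemma 1. We remove pieces from a measure $\tau$, starting with $\tau=p$.

Let $S$ be the support of $\tau$ and $d$ its affine dimension. Choose $d$ coordinates that are injective on the affine hull, and keep this choice until $d$ drops. Let $\tilde y\in\mathbb Z^{d+1}$ consist of a $1$ followed by these coordinates of $y$. For a measure $q$, write $\mathbf M(q)=\sum_yq(y)\tilde y\tilde y^{\mathrm T}$.

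Let $q_*$ maximize $\det\mathbf M(q)$ over distributions on $S$, and put $\mathbf M_*=\mathbf M(q_*)$. Differentiating $\ln\det$ toward a point mass gives
$$\tilde y^{\mathrm T}\mathbf M_*^{-1}\tilde y\le d+1\qquad(y\in S).\tag{3}$$

Among the measures $0\le\tau'\le\tau$ with $\mathbf M(\tau')\succeq|\tau'|\mathbf M_*/2$, take one of largest mass $|\tau'|$. It is nonzero, because a small multiple of $q_*$ qualifies.

For $q=\tau'/|\tau'|$, inequality (3) gives $\tilde y^{\mathrm T}\mathbf M(q)^{-1}\tilde y\le2d+2$. The left side equals $1+\|y\|^2$ in the normalized coordinates of $q$. So $q$ is balanced. Replace $\tau$ by $\tau-\tau'$.

By maximality, no distribution $q'$ on the new support satisfies $\mathbf M(q')\succeq\mathbf M_*/2$. So one eigenvalue $\lambda_i$ of $\mathbf M_*^{-1}\mathbf M(q')$ is below $1/2$, and $\sum_i\lambda_i\le d+1$ by (3). Therefore
$$\frac{\det\mathbf M(q')}{\det\mathbf M_*}\le\prod_i\lambda_ie^{1-\lambda_i}\le\frac{\sqrt e}2<1 .$$
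While the dimension is $d$, we have $\det\mathbf M_*\le(4n^{3/2}T)^{2d}$ by Hadamard's inequality. The uniform distribution on $d+1$ affinely independent integer points shows $\det\mathbf M_*\ge(d+1)^{-(d+1)}$. Hence each of the $n+1$ possible dimensions lasts for $O(n\log(nT))$ removals.

**Step 2: a lower model for one balanced piece $q$.**

Use the normalized coordinates of $q$, and suppose first that their number is $d\ge1$. For $\|z\|\le1/\rho$, the weights $q(y)(1+y\cdot z)$ form a distribution with mean $z$. So every such $z$ lies in $\operatorname{conv}\mathcal Y$.

Put $r=1/(2\rho)$. Let $Z$ be uniform in the ball of radius $r$, and $U$ uniform on its boundary. The convex function $\bar f$ is Lipschitz on this ball. For $y$ in the support of $q$, define
$$\ell_q(y)=\mathbb E\Big[(1+2y\cdot Z)\big(\bar f(Z)+\nabla\bar f(Z)\cdot(y-Z)\big)\Big].$$
The weight $1+2y\cdot Z$ is nonnegative with mean one, and it multiplies a tangent plane of $\bar f$. Hence
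$$\ell_q(y)\le\bar f(y).\tag{4}$$

For a Lipschitz vector field $V$, the divergence theorem reads $\mathbb E\operatorname{div}V(Z)=\frac d{r^2}\mathbb E[V(U)\cdot U]$. Taking $V(z)=\bar f(z)z$ gives
$$d\big(\mathbb E\bar f(U)-\mathbb E\bar f(Z)\big)=\mathbb E[\nabla\bar f(Z)\cdot Z]\ge\mathbb E\bar f(Z)-\bar f(0)\ge0 .$$
Let $\nu_q$ be the equal mixture of the laws of $Z$ and $U$. Since $\mathbb E_{y\sim q}[(1+2y\cdot Z)(y-Z)]=Z$,
$$\mathbb E_{y\sim q}\ell_q(y)=\mathbb E\bar f(Z)+d\big(\mathbb E\bar f(U)-\mathbb E\bar f(Z)\big)\ge\mathbb E_{\nu_q}\bar f.\tag{5}$$

Taking $V(z)=\bar f(z)(1+2y\cdot z)(y-z)$ removes the gradient from $\ell_q$:
$$\begin{aligned}\ell_q(y)={}&\frac d{r^2}\,\mathbb E\big[\bar f(U)(1+2y\cdot U)(y\cdot U-r^2)\big]\\&+\mathbb E\big[\bar f(Z)\big((d+1)(1+2y\cdot Z)-2y\cdot(y-Z)\big)\big].\end{aligned}$$
Here $|y\cdot U|,|y\cdot Z|\le1/2$ and $r^2\le1/16$. So both coefficients of $\bar f$ are at most $\frac92n\rho^2$ in absolute value.

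Choose the sphere or the ball by a fair coin, draw $z$ from it, and let $\kappa_q(y)$ be twice the corresponding coefficient. Then $z\sim\nu_q$ and
$$\mathbb E[\kappa_q(y)\bar f(z)]=\ell_q(y),\qquad|\kappa_q(y)|\le\kappa_0:=36n^2 .$$
For a point mass $q$, take $\nu_q=q$, $\kappa_q=1$ and $\ell_q=\bar f$.

**Step 3: combining the pieces.**

Let $\beta_j(y)=w_jq_j(y)/p(y)$, so that $\sum_j\beta_j(y)=1$. Draw $j$ uniformly from $[J]$, draw $(z,\kappa_{q_j})$ as in Step 2, and set
$$\kappa(y)=J\beta_j(y)\kappa_{q_j}(y),$$
with $\kappa=0$ outside the support of $q_j$. Then $\mathbb E[\kappa(y)\bar f(z)]=\sum_j\beta_j(y)\ell_{q_j}(y)$, and (4) gives (a).

The distribution $\nu=\sum_jw_j\nu_{q_j}$ has mean $\bar x$. By (5),
$$\mathbb E_{y\sim p}\mathbb E[\kappa(y)\bar f(z)]\ge\mathbb E_\nu\bar f .$$
Since $\mathbb E_{y\sim p}\beta_j(y)^2\le w_j$, we have $\mathbb E_{y\sim p}\mathbb E[\kappa(y)^2]\le J\kappa_0^2$. For the same reason, and by Lemma 1(c),
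$$\mathbb E_{y\sim p}\mathbb E[\kappa(y)^2\bar f(z)^2]\le J\kappa_0^2\,\mathbb E_\nu\bar f^2\le J\kappa_0^2(B+2)\,\mathbb E_\nu\bar f .$$
Also $|\kappa|\le J\kappa_0$. So (b) and (c) hold with $\Gamma=J_0\kappa_0^2(B+2)$. ∎

### B.4 Proof of Theorem 1

Fix the adversary's coins, and complete the last block with zero losses. The decision in a block is constant and determined by the earlier blocks. So the earlier blocks also determine all its losses and oracles, and Lemmas 2 and 3 apply conditionally on them. Write $\mathbb E_b$ for this conditional expectation.

Put $\bar f_t=f_t-f_t(x_t)$ and $u_b(y)=\eta\kappa(y)\widehat M$. Lemmas 1(b) and 2 give $|\widehat M|\le\Lambda L(B+2)$. By Lemma 3(c) and (1), $|u_b(y)|\le1/2$.

**The normalizers.** Let $N_b=\mathbb E_{y\sim p_b}[1/(1+u_b(y))]$ and
$$g_b=\sum_{t\in\text{block }b}\mathbb E_{y\sim p_b}\mathbb E_b[\kappa(y)\bar f_t(z)].$$
Lemma 3(b) shows that $g_b\ge0$. For $|u|\le1/2$ we have $1/(1+u)\le1-u+2u^2$. Lemmas 2 and 3 therefore give
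$$\mathbb E_bN_b\le1-\eta g_b+2\eta^2\Lambda\Gamma(v^2+Lg_b)\le\exp(2\eta^2\Lambda\Gamma v^2),$$
where the last step uses $2\eta\Lambda\Gamma L\le1$.

**The comparators.** By Lemma 3(a), for each $y\in\mathcal Y$,
$$\mathbb E_b[1+u_b(y)]\le\exp\Big(\eta\sum_{t\in\text{block }b}\bar f_t(y)\Big).$$

Let $R_y=-\sum_{t\le T}\bar f_t(y)$. Multiply these bounds over the blocks, and apply Markov's inequality and a union bound. With probability at least $1-\delta$,
$$\prod_bN_b\le\frac2\delta e^{2\eta^2\Lambda\Gamma v^2m},\qquad e^{\eta R_y}\prod_b(1+u_b(y))\le\frac{2|\mathcal Y|}\delta\quad\text{for all }y .$$
Since $p_{m+1}(y)\le1$, we have $\prod_b(1+u_b(y))\ge1/(|\mathcal Y|\prod_bN_b)$. Hence $\eta R_y\le2E+2\eta^2\Lambda\Gamma v^2m$. By Lemma 1(a) and (1),
$$R(T)\le1+4PL+4v\sqrt{Pm}.\tag{6}$$

Inequality (6) holds for every power of two $L\le T$. Since $m\le2T/L$, the choice of $L$ in Section 4 makes it $O(P+(P^2v^2T)^{1/3})$. Lemma 1(b) gives $R(T)\le BT$ always, which yields the bound in expectation. ∎

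### B.5 Proof of Lemma 4

All expectations are conditional on the adversary's view at the start of the block. The *threshold strategy* $\theta$ plays $\varepsilon_t=1$ if $s_t\ge\theta$, and $\varepsilon_t=-1$ otherwise.

**Indistinguishability.** The unitary $(Q^-)^\dagger Q^+$ is a rotation by $\varphi$. Replacing one call to $Q^+$ by a call to $Q^-$ therefore moves any state by at most $\varphi$ in trace distance. The same holds for inverse and controlled calls, and when the sign is a function of the recorded decision.

Pass from one threshold strategy to another by changing the $kL$ calls of the block one at a time (Bennett et al., 1997). Later operations cannot increase trace distance. So under any two mixtures of threshold strategies, the laws of the decisions in the block are within total variation distance $kL\varphi\le1/8$.

**A balanced threshold.** We have $\mathbb E_\theta F=1$ for $\theta\le-1$ and $\mathbb E_\theta F=-1$ for $\theta>1$. So there is $\theta_0$ with
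$$\mathbb E_{\theta_0}F\ge0>\mathbb E_{\theta_0+\zeta/32}F .$$
Let $\Pi$ be the mixture of these two strategies that has $\mathbb EF=0$.

Whenever $\mathbb EF=0$, we have $\mathbb EG=\mathbb E\frac1L\sum_t\varepsilon_t(s_t-\theta_0)$. Under threshold $\theta$,
$$\varepsilon_t(s_t-\theta_0)=|s_t-\theta|+\varepsilon_t(\theta-\theta_0).\tag{7}$$
Let $N$ be the fraction of rounds in the block with $|s_t-\theta_0|\ge\zeta$.

**Case 1: $\mathbb E_\Pi N\ge1/8$.** Under $\Pi$, the right side of (7) is at least $|s_t-\theta_0|-\zeta/16$. So $\mathbb E_\Pi G\ge\zeta/8-\zeta/16$, and $\Pi$ is the required strategy.

**Case 2: $\mathbb E_\Pi N<1/8$.** By indistinguishability, $\mathbb E_\theta N\le1/4$ for every $\theta$.

- Threshold $\theta_0-\zeta$ gives $F\ge1-2N$, hence $\mathbb EF\ge1/2$.
- Threshold $\theta_0+\zeta$ gives $F\le-1+2N$, hence $\mathbb EF\le-1/2$.

Mix these two strategies so that $\mathbb EF=0$. Each has $\mathbb EF^2\ge1/4$, and so does the mixture. By (7), $\mathbb EG\ge-\zeta$. Thus $\mathbb E[G+5\zeta F^2]\ge\zeta/4$. ∎

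### B.6 Proof of Theorem 2

For the constant term, use $f^\pm$ with $\gamma=1/4$ and a random sign in the first round, and zero losses afterwards, all with noiseless oracles. The expected regret is at least $1/4-1/8$. It remains to treat the case in which $u=(v^2T)^{1/3}$ exceeds a large constant, where $v=\sigma/k$.

For an integer $L\le T$, put
$$m=\lfloor T/L\rfloor,\qquad\varphi=\frac1{8kL},\qquad\zeta=\frac1{20\sqrt m}.$$
Use the strategy of Lemma 4 in each of $m$ blocks, and zero losses in any remaining rounds.

The sums $S_b=F_1+\dots+F_b$ form a martingale with $|F_b|\le1$. Let $V=\mathbb ES_m^2=\sum_b\mathbb EF_b^2$. Then
$$\mathbb ES_b^4-\mathbb ES_{b-1}^4=\mathbb E\big[6S_{b-1}^2F_b^2+4S_{b-1}F_b^3+F_b^4\big]\le8V+3\,\mathbb EF_b^2 ,$$
so $\mathbb ES_m^4\le16mV$. Hölder's inequality gives $V\le(\mathbb E|S_m|)^{2/3}(\mathbb ES_m^4)^{1/3}$. Hence
$$\mathbb E|S_m|\ge\frac V{4\sqrt m}=5\zeta V .$$
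By Lemma 4,
$$\mathbb E\Big[\sum_bG_b+|S_m|\Big]\ge\frac{m\zeta}{16}=\frac{\sqrt m}{320}.$$

Insert this in (2), and use $v/24\le\gamma L\le v/16$ and $m\ge T/(2L)$:
$$\mathbb ER(T)\ge\frac{\gamma L\sqrt m}{320}-2\gamma^2T\ge\frac{u^{3/2}}{11000\sqrt L}-\frac{u^3}{L^2}.$$
Take $L=\lceil Cu\rceil$ for a large absolute constant $C$. If $u^2\ge2C$, then $L\le2Cu\le u^3\le T$, so this choice is allowed. The right side is at least
$$u\Big(\frac1{11000\sqrt{2C}}-\frac1{C^2}\Big)=\Omega(u).\qquad∎$$

### B.7 Proof of Theorem 3

**Upper bounds.** For (b), apply (6) with $L$ equal to the smaller of $W$ and the value in Section 4. No qubit is kept across the end of a block, so the player is $W$-coherent.

For (a), take $L=1$ and let $\widehat M$ be the average of $\lfloor k/2\rfloor$ classical samples of $D_t$. It is unbiased, with $\mathbb E\widehat M^2\le6\sigma^2/k+\mu_t^2$ and $|\widehat M|\le B+2$. The proof of (6) uses nothing else about $\widehat M$. So (6) holds with $v=\sigma/\sqrt k$.

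**Lower bounds.** Theorem 2 supplies every term except the square roots. For those, choose one uniformly random sign and use it in every round. Suppose that the two laws of the decision sequence are within total variation distance $1/4$. Then (2) gives
$$\mathbb ER(T)\ge\gamma T\big(1-\tfrac14-2\gamma\big)\ge\gamma T/2\ge\sigma\varphi T/6 .$$

We use a standard fact. Suppose that a record is produced in $J$ stages, and that in each stage the two conditional laws have Bhattacharyya coefficient at least $\cos\psi$. Then the full laws have coefficient at least $\cos^J\psi$, so their total variation distance is at most $\sqrt{1-\cos^{2J}\psi}\le\psi\sqrt J$.

A classical player sees at most $kT$ signs $\chi$, each with coefficient $\cos\varphi$. Taking $\varphi=1/(4\sqrt{kT})$ gives regret at least $\sigma\sqrt{T/k}/24$.

For a $W$-coherent player, condition on the classical record at the start of a window of $W$ rounds, and purify the computation inside the window. Each query increases the angle between the two states by at most $\varphi$. The record of the window therefore has coefficient at least $\cos(kW\varphi)$. Taking $\varphi=1/(4kW\sqrt{\lceil T/W\rceil})$ gives regret $\Omega(\frac\sigma k\sqrt{T/W})$. ∎

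### B.8 Proof of Lemma 5

We use the following result of Gilyén et al. (2019, Section 4.2). Suppose that a unitary, controlled on $j$, prepares a state whose flag qubit equals $1$ with probability $p(j)$. Then $|j\rangle\mapsto e^{ip(j)}|j\rangle$ can be implemented efficiently to error $\epsilon$, with $O(\log(1/\epsilon))$ calls to the unitary and its inverse. We choose $\epsilon$ so that these errors sum to at most $\delta/2$, and analyze the ideal circuit.

Round $T$ up to a power of two. Let $N\ge T$ be a power of two of order $T\log T/\Delta$, with a sufficiently large constant.

**One interval.** For each dyadic interval $I$, prepare a uniform superposition of $|0\rangle,\dots,|N-1\rangle$. In round $t\in I$, apply the phase for $p(j)=j(1+a_t)/(2N)$ a total of $2N/T$ times, followed by the known phase $e^{-ij/T}$. The net effect is $|j\rangle\mapsto e^{ija_t/T}|j\rangle$.

At the end of $I$, conditionally on all earlier outcomes, the state is proportional to $\sum_je^{ij\theta}|j\rangle$, where $\theta=\sum_{t\in I}a_t/T\in[-1,1]$.

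Add a uniformly random offset to $\theta$, perform phase estimation, and subtract the offset, as in van Apeldoorn et al. (2023). The error modulo $2\pi$ has a law independent of $\theta$. It is at most $C/N$ with probability at least $0.9$, for an absolute constant $C$.

Run $O(\log(T/\delta))$ copies in parallel. Keep the first estimate that is within $2C/N$ of a majority of the estimates, or the first estimate if there is none. This rule commutes with rotations of the circle, so the error still has a fixed law. By a Chernoff bound, the error is at most $3C/N$ except with probability $\delta/\mathrm{poly}(T)$. On this event, lifting the estimate to $(-\pi,\pi]$ causes no wraparound. Multiply it by $T$.

**Prefixes.** Each prefix is a disjoint union of at most $1+\log_2T$ dyadic intervals. Add their estimates. Pad the sum with independent errors, simulated with $\theta=0$, until there are exactly $1+\log_2T$ error terms. A union bound gives (a). If the samplers are fixed, the error terms are independent and have the same law outside the exceptional events, which gives (b). ∎

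### B.9 Proof of Theorem 4

Apply Lemma 5 to each rescaled coefficient, with failure probability $\delta/(2n^2)$. Write $H_t=\nabla^2\ell_t$. The objective of Algorithm 3 in round $t$ is, up to a constant,
$$\tfrac\lambda2\|x\|^2+\sum_{s<t}\ell_s(x)+e_t(x).$$
When the estimates are accurate, the quadratic $e_t$ satisfies $e_t(0)=0$, $\|\nabla^2e_t\|\le1/4$, and $\|\nabla e_t\|\le1/2$ on the unit ball.

**The exact leader.** Suppose that $\nabla\ell_t\nabla\ell_t^{\mathrm T}\preceq9H_t$ on $\mathcal K$. Let $\Phi_0$ be a strongly convex quadratic, and put
$$\Phi_t=\Phi_0+\sum_{s\le t}\ell_s,\qquad A_t=\nabla^2\Phi_t,\qquad y_t=\arg\min_{\mathcal K}\Phi_{t-1}.$$
The optimality conditions at $y_t$ and $y_{t+1}$ give $\|y_t-y_{t+1}\|_{A_t}^2\le\nabla\ell_t(y_t)\cdot(y_t-y_{t+1})$. Hence
$$\ell_t(y_t)-\ell_t(y_{t+1})\le\|\nabla\ell_t(y_t)\|_{A_t^{-1}}^2\le9\operatorname{tr}(A_t^{-1}H_t)\le9\ln\frac{\det A_t}{\det A_{t-1}} .$$
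By induction, $\Phi_0(y_1)+\sum_t\ell_t(y_{t+1})\le\min_{\mathcal K}\Phi_T$. So for every $y\in\mathcal K$,
$$\sum_t\big(\ell_t(y_t)-\ell_t(y)\big)\le\Phi_0(y)-\Phi_0(y_1)+9\ln\frac{\det A_T}{\det A_0}.\tag{8}$$

**(a)** Let $g_t=\nabla f_t(x_t)$ and $u=g_t\cdot(y-x_t)$, so that $|u|\le2$. Exp-concavity gives
$$f_t(y)-f_t(x_t)\ge-\ln(1-u)\ge u+u^2/8 .$$
It therefore suffices to bound the regret for the $\ell_t$. We have $H_t=g_tg_t^{\mathrm T}/4$ and $\nabla\ell_t=(1+u/4)g_t$, so the hypothesis of (8) holds. Two independent gradient samples give bounded unbiased samples of all coefficients.

Take $\Phi_0=\frac\lambda2\|x\|^2$. The right side of (8) is $O(\lambda+n\log T)$. The optimality conditions at $x_t$ and $y_t$ give
$$\|x_t-y_t\|_{A_{t-1}}^2\le\|\nabla e_t(x_t)\|\,\|x_t-y_t\|,$$
so $\|x_t-y_t\|_{A_{t-1}}\le\lambda^{-1/2}$. Since $A_t\preceq2A_{t-1}$, we also have $\sum_t\|g_t\|_{A_{t-1}^{-1}}^2\le8\ln(\det A_T/\det A_0)=O(n\log T)$. By convexity and the Cauchy–Schwarz inequality,
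$$\sum_t\big(\ell_t(x_t)-\ell_t(y_t)\big)\le\lambda^{-1/2}\sum_t\|g_t\|_{A_{t-1}^{-1}}=O\Big(\sqrt{nT\log T/\lambda}\Big).$$
The choice of $\lambda$ proves (a).

**(b)** Exp-concavity gives $\nabla f_t\nabla f_t^{\mathrm T}\preceq H_t$ on $\mathcal K$. It also gives $|f_t(z)-f_t(0)|\le\ln2$ for $\|z\|\le1/(2n)$, because $2z$ and $-z$ lie in $\mathcal K$.

Finite differences with step $1/(4n)$ recover the coefficients of a quadratic exactly. So each nonconstant coefficient is the mean of a variable bounded by $O(n^2)$ that can be sampled with at most four queries. In particular, $f_t$ varies by at most $\mathrm{poly}(n)$ on $\mathcal K$.

The losses are fixed, so $\mathbb Ef_t(x_t)$ depends only on the law of $e_t$. By Lemma 5(b), we may replace all the $e_t$ by a single random quadratic $e$ that satisfies the accuracy bounds. This changes the expected regret by at most $\mathrm{poly}(n)T\delta=O(1)$.

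After this replacement, $x_t$ is the exact leader for $\Phi_0=\frac12\|x\|^2+e$. This regularizer has Hessian at least $\frac34I$ and varies by at most $2$ on $\mathcal K$. Since $\operatorname{tr}H_t=O(n^3)$, inequality (8) bounds the regret by $O(n\log(nT))$. ∎
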